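# Tight Pathwidth Bounds for Exact Formulations of the Two-Level and k-Level Diameter Constrained Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia, Leitner and Ljubić model the Two-Level Diameter Constrained Spanning Tree Problem on a three-dimensional layered graph. We determine how much of this additional structure every exact approach must pay for on graphs of given pathwidth. For any fixed list of diameter bounds, all at least two and the largest at least four, we give an explicit integer $\beta$ with three properties. On $n$-node graphs of pathwidth $w$, the convex hull of the feasible trees has an extended formulation of size $\beta^w n^{O(1)}$. Size $(\beta-\varepsilon)^w n^{O(1)}$ is unconditionally impossible. Under the Strong Exponential Time Hypothesis, $\beta$ is also the optimal base for the running time of exact algorithms. For one bound $D$ the base is $2\lfloor D/2\rfloor-1$. A second, smaller bound can raise it to $D^2/12+O(D)$.

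**Keywords** Diameter constrained trees · Extended formulations · Layered graphs · Pathwidth

**Mathematics Subject Classification** 90C27 · 90C57 · 68Q17

## 1 Introduction and Motivation

Let $G=(V,E)$ be a graph with $n\ge2$ nodes and edge costs $c_e\ge0$. Given node sets $P_1\subseteq\dots\subseteq P_k=V$ and integers $2\le D_1<\dots<D_k$, call a spanning tree *feasible* if, for every $t$, any two nodes of $P_t$ are at most $D_t$ edges apart in it. The $k$-DMSTP asks for a cheapest feasible tree. The sets represent users with different latency requirements. The case $k=1$ is the classical diameter constrained spanning tree problem (DMSTP). Gouveia, Leitner and Ljubić [8] introduced the case $k=2$, with bounds $D'<D$, and proposed general $k$ for future study.

Layered graph models for the DMSTP record one number per node, its distance from the center of the tree. With two levels there are two centers. The best performing model of [8] therefore also records where the branch containing a node leaves the path between the centers. Could different variables, linking constraints or algorithms avoid this extra information?

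Pathwidth makes the question quantitative. If a graph can be swept by separators of $w$ nodes, and a method distinguishes $b$ situations per separator node, then its size grows like $b^w$. We determine the smallest possible base $b$ without assuming anything about the form of the method.

Write $x^+=\max\{x,0\}$. For $k\ge2$ define

$$
\beta=2\lfloor D_k/2\rfloor-1+\sum_{i=\lfloor D_1/2\rfloor}^{\lceil D_k/2\rceil-1}(2\alpha_i-3)^+,\qquad \alpha_i=\min\{i,\;D_{t(i)}-i\}, \tag{1}
$$

where $t(i)$ is the largest $t<k$ with $D_t\le 2i+1$. For two even bounds $D'=2H'$ and $D=2H$, this is

$$
\beta=D-1+(H'-1)^2-\big((2H'-H-1)^+\big)^2 .
$$

An *exact formulation* of an instance is a system of linear equations and inequalities, in any variables, whose solution set maps linearly onto the convex hull of the incidence vectors of feasible trees. Its *size* is its number of inequalities. Constants and polynomial degrees below may depend on the fixed diameter bounds.

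**Theorem 1** *Fix $k\ge2$ and $2\le D_1<\dots<D_k$ with $D_k\ge4$, and let $0<\varepsilon<1$.*

*(i) Given a path decomposition of $G$ of width $w$, one can construct an exact formulation of size $\beta^wn^{O(1)}$ and solve the $k$-DMSTP in $\beta^wn^{O(1)}$ arithmetic operations. Given a tree decomposition of width $w$ and integer costs at most $W$, where $W\ge1$, one can solve it in time $\beta^w(nW)^{O(1)}$.*

*(ii) For infinitely many $w$ there is an instance of pathwidth at most $w$, with $n\le\beta^{\varepsilon w}$ nodes, all of whose exact formulations have size at least $\beta^{(1-\varepsilon)w}$. Hence no size bound $b^wn^{O(1)}$ holds with $b<\beta$.*

*(iii) Under the Strong Exponential Time Hypothesis (SETH), no algorithm solves the $k$-DMSTP in time $(\beta-\varepsilon)^wn^{O(1)}$. This holds even if a path decomposition of width $w$ is given and the costs are polynomially bounded integers.*

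**Table 1** The base $\beta$ for the parameters tested in [8]. The base for the single bound $D$ is in parentheses.

| | $D=D'+2$ | $D=D'+3$ | $D=D'+4$ | $D=D'+5$ |
|---|---|---|---|---|
| $D'=3$ | 3 (3) | 5 (5) | 5 (5) | 7 (7) |
| $D'=4$ | 6 (5) | 6 (5) | 8 (7) | 8 (7) |
| $D'=5$ | 7 (5) | 9 (7) | 9 (7) | 11 (9) |
| $D'=6$ | 10 (7) | 11 (7) | 13 (9) | 13 (9) |

**Our Contribution** (a) Graph theoretical results: we identify positions in a layered graph that can be merged, and count those that remain, for all $k$ and all parities. (b) Formulations: this count gives the upper bounds. (c) Lower bounds: one construction shows that every remaining position carries information. It yields the same sharp base for linear formulations and, under SETH, for algorithms. We are not aware of an earlier sharp bound on formulation size in terms of pathwidth, even for the DMSTP.

**Outline of the Paper** Section 2 derives (1), and Section 3 proves part (i). Section 4 proves parts (ii) and (iii), and then compares different numbers of levels.

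### 1.1 Related Literature

Layered graph models for the DMSTP are due to Gouveia, Simonetti and Uchoa [9]. Our Lemma 1 extends the bound of [8] on the distance between two centers. Our states refine the idea in [8] of indexing a node by its attachment point and its layer. That article proves NP-hardness, but does not study lower bounds on formulations.

Lokshtanov, Marx and Saurabh [11] obtained optimal bases under SETH for several problems, including base 3 for dominating set. Borradaile and Le [4] obtained base $2r+1$ for $r$-domination. This is the closest algorithmic result, and our one-level base is theirs with $r=\lfloor D/2\rfloor-1$. Bojikian et al. [3] study the analogous question for spanning trees with degree constraints. From [11] we take the layout of parallel wires passing through constraint gadgets. From Lampis [10] we take the constraint satisfaction problem that we reduce from.

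For extended formulations, Aboulker et al. [1] and Faenza, Muñoz and Pokutta [6] prove lower bounds exponential in the treewidth for other polytopes. These leave a constant factor in the exponent open, so they do not identify a base. Our Lemma 5 loses only a factor $1-\varepsilon$ in the exponent. It combines the covering argument of Yannakakis [13], squared polynomials as used by Fiorini et al. [7], and a sunflower argument in the style of Erdős and Rado [5]. Exponential lower bounds have also recently been derived through bounded independence [14]; we do not use them.

## 2 Graph Theoretical Properties of Feasible Trees

This section addresses two questions. (a) What must be known about a node to decide which subtrees may hang below it? (b) How many values can this information take?

**Notation and Definitions.** Put $H=\lfloor D_k/2\rfloor\ge2$. The *class* of a node $u$ is the least $t$ with $u\in P_t$. We regard tree edges as unit segments and write $d$ for distance in a tree.

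A *core* is a tree $C$ with points $p_1,\dots,p_k$, its *centers*, such that:

- $p_t$ is a node if $D_t$ is even, and the midpoint of an edge otherwise;
- $d(p_t,p_{t+1})\le(D_{t+1}-D_t)/2$ for $t<k$;
- no proper subtree of $C$ contains all the centers.

For $k=2$, a core is a central path in the sense of [8]. In a tree $T\supseteq C$, the *slack* of a node $u$ is the integer vector $s(u)$ with

$$s_t(u)=D_t/2-d(u,p_t).$$

The triangle inequality gives

$$s_1(u)\le\dots\le s_k(u). \tag{2}$$

The *state* of $u$ is $\sigma(u)=s(u)^+$. Positive parts, comparisons and subtraction of scalars are understood coordinatewise. We write ${\downarrow}a=(a-1)^+$.

### 2.1 A Local Description of Feasibility

**Lemma 1** *A spanning tree $T$ is feasible if and only if it contains a core for which $s_t(u)\ge0$ whenever $u\in P_t$.*

*Proof* Sufficiency follows from the triangle inequality.

For necessity, consider the following step. Let $q\ge1$ be an integer, and let $p$ be a node if $q$ is even and a midpoint otherwise. Suppose that a node set $X$ has diameter at most $q-1$ and lies within distance $q/2$ of $p$. The nodes of $X$ at distance exactly $q/2$ all lie in one direction from $p$, since otherwise two of them would be $q$ apart. Move $p$ by $1/2$ in that direction, or in any direction if there are no such nodes. All other nodes of $X$ were within distance $q/2-1$. Hence $X$ now lies within distance $(q-1)/2$ of $p$.

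Start at any node with a sufficiently large even $q$. Repeat the step with $X=P_k$ until $q=D_k$, and call the resulting point $p_k$. Continue with $X=P_{k-1}$ until $q=D_{k-1}$ to obtain $p_{k-1}$, and so on. The smallest subtree containing these points is the required core. □

For $u\notin C$, let its *parent* $\pi(u)$ be its neighbor towards $C$. Then $s(u)=s(\pi(u))-1$. By (2), the state of a node $u\notin C$ of class $t$ and the condition of Lemma 1 for it are expressed by

$$\sigma(u)={\downarrow}\sigma(\pi(u)),\qquad \sigma_t(\pi(u))\ge1. \tag{3}$$

### 2.2 The Number of States

For a core $C$ define

$$
\mathcal S=\{(s(v)-j)^+: v\in C,\ j\ge1\},\qquad
\mathcal S^\circ=\{(s(v)-j)^+: v\in C,\ j\ge2\},
$$

where $v$ ranges over nodes and $j$ over integers. Nodes outside the core have states in $\mathcal S$. Those whose parent is also outside the core have states in $\mathcal S^\circ={\downarrow}\mathcal S$.

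The *straight core* is the path with a node $v_i$ at each integer coordinate $i=\lfloor D_1/2\rfloor,\dots,\lceil D_k/2\rceil$, and with $p_t$ at coordinate $D_t/2$. Here $s_t(v_i)=\min\{i,D_t-i\}$.

**Proposition 1** *Every core has at most $D_k$ nodes and satisfies $|\mathcal S|+|\mathcal S^\circ|\le\beta$. The straight core satisfies $|\mathcal S|+|\mathcal S^\circ|=\beta$.*

*Proof* Root $C$ at $r=p_k$ if $D_k$ is even. Otherwise, root it at an end $r$ of the edge containing $p_k$, chosen so that the path from $p_{k-1}$ to $r$ contains $p_k$.

Consider a node $v\ne r$ of $C$. Let $v'$ be its neighbor towards $r$, and let $\bar v$ be the midpoint of $\{v,v'\}$. Say that a center is *behind* $v$ if its path to $r$ contains $\bar v$. By minimality of $C$, some center is behind $v$. If $p_k$ is behind $v$, then $p_k=\bar v$, and $p_{k-1}$ is also behind $v$. So there is a largest $t<k$ such that $p_t$ is behind $v$.

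The point $\bar v$ lies on the path from $p_t$ to $p_{t+1}$, and it can equal $p_{t+1}$ only if $t=k-1$. The integer $D_t+2d(p_t,\bar v)$ is odd; write it as $2i+1$. Then $D_t\le2i+1\le D_{t+1}$, and the second inequality is strict unless $t=k-1$. Thus $i$ is an index of the sum in (1), and $t=t(i)$.

The number $i$ determines $t$ and $d(p_t,\bar v)$, hence $\bar v$. So $v\mapsto i$ is injective, which bounds the number of nodes. Moreover,

$$d(v,p_t)=|d(\bar v,p_t)-1/2|=|i-D_t/2|,$$

so $s_t(v)=\alpha_i$.

Now let $j\ge\alpha_i$. Since $s_t(v')\le s_t(v)$, (2) shows that the first $t$ coordinates of both $(s(v)-j)^+$ and $(s(v')-j)^+$ vanish. There are two cases.

- If $\bar v\ne p_k$, all centers after $p_t$ are reached from $v$ through $v'$. Hence $(s(v)-j)^+=(s(v')-(j+1))^+$.
- If $\bar v=p_k$, then $t=k-1$ and $s_k(v)=s_k(v')$. Hence $(s(v)-j)^+=(s(v')-j)^+$.

We can therefore move a pair $(v,j)$ towards the root, keeping its state and never decreasing $j$, until $v=r$ or $j\le\alpha_i-1$. At the root, all $j\ge H$ give the zero state. Consequently,

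$$
|\mathcal S|\le H+\sum_i(\alpha_i-1)^+,\qquad
|\mathcal S^\circ|\le H-1+\sum_i(\alpha_i-2)^+. \tag{4}
$$

The right-hand sides add up to $\beta$.

For the straight core, $r=v_{\lceil D_k/2\rceil}$. Consider the pairs $(r,j)$ with $1\le j\le H$, and the pairs $(v_i,j)$ with $v_i\neq r$ and $1\le j\le\alpha_i-1$. Equality in (4) follows if their states are distinct.

Pairs with the same node differ in the last coordinate. Suppose that $(v_i,j)$ and $(v_{i'},j')$ give the same state, where $i<i'$, and put $t=t(i)$. Coordinate $t$ of this state is positive, and so is coordinate $k$. Thus $s_k-s_t$ has the same value at $v_i$ and $v_{i'}$.

Up to an additive constant, $s_k-s_t$ at coordinate $x$ equals $|x-D_t/2|-|x-D_k/2|$. This function is nondecreasing, and strictly increasing on $[D_t/2,D_k/2]$. That interval has positive length and contains $i+1/2$. So the values at $i$ and $i'$ differ, a contradiction. □

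For example, take $(D',D)=(6,10)$. The straight core has slacks $(3,3)$, $(2,4)$ and $(1,5)$. Then $\mathcal S^\circ=\{(0,0),(0,1),(0,2),(0,3),(1,1)\}$, and $\mathcal S$ also contains $(0,4)$, $(1,3)$ and $(2,2)$. Hence $\beta=8+5=13$.

## 3 An Exact Formulation

*Proof of Theorem 1(i)* Enumerate the $n^{O(1)}$ cores $C\subseteq G$ whose own nodes satisfy the condition of Lemma 1. For each core, we must give every other node a state in $\mathcal S$ and a neighboring parent so that (3) holds. Any such choice gives a spanning tree, because the last coordinate of the state strictly increases from a node to its parent. By Lemma 1, the trees obtained over all cores are exactly the feasible trees.

Put the decomposition of $G-C$ into the usual form, with steps that introduce a node, introduce an edge, forget a node, or join two equal bags. Each edge is introduced once. A table entry specifies the states of the bag nodes and the set $F$ of bag nodes that already have a parent outside $C$. Nodes in $F$ have states in $\mathcal S^\circ$. By Proposition 1, a bag has at most $\beta^{w+1}$ entries. The transitions are as follows.

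- A new node receives any state and is not in $F$.
- A new edge is either skipped, or bought as the parent edge of an end outside $F$, subject to (3). That end then enters $F$.
- A node outside $F$ can be forgotten only by buying an edge to a parent in $C$, subject to (3). A node in $F$ is forgotten at no cost.
- At a join, the states must agree and the two sets $F$ must be disjoint. Their union is retained.

A path decomposition has no joins. The entries and transitions for all cores then form an acyclic network with $\beta^wn^{O(1)}$ arcs, in which the first arc of a path buys a core. Source-sink paths represent exactly the feasible trees, so a shortest path solves the problem. The unit flow polytope of the network is integral and maps linearly onto the convex hull of these trees, as in [12]. It has one inequality per arc.

At a join, fix the states, and let $g$ bag nodes have states in $\mathcal S^\circ$. The update is a min-sum subset convolution on $g$ elements, with integer values of order $nW$. It takes time $2^g(nW)^{O(1)}$ [2]. The sum of $2^g$ over all assignments of states is at most $(|\mathcal S|+|\mathcal S^\circ|)^{w+1}\le\beta^{w+1}$. □

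## 4 Lower Bounds

### 4.1 Encoding Constraints by Trees

A *constraint system* has $h$ variables with values in an alphabet $\Sigma$, and $m\ge1$ constraints. Constraint $j$ consists of a nonempty set $I_j$ of at most $\rho$ variables and a nonempty relation $R_j\subseteq\Sigma^{I_j}$. A *solution* is an assignment $\xi\in\Sigma^h$ with $\xi|_{I_j}\in R_j$ for all $j$. Square brackets around a statement denote its truth value, 0 or 1.

**Proposition 2** *From a constraint system with $|\Sigma|=\beta$ one can construct a $k$-DMSTP instance with $n=O(m(h+\beta^\rho))$ nodes, a path decomposition of width $h+O(\rho)$, and an integer $c^*$. The construction takes time polynomial in $m$, $h$ and $\beta^\rho$, and has the following properties.*

*(a) The costs are nonnegative integers bounded by a polynomial in $n$, and every feasible tree costs at least $c^*$.*

*(b) There are edges $e_{j,\tau}$, for $1\le j\le m$ and $\tau\in R_j$, such that the incidence vectors of the feasible trees of cost $c^*$, restricted to these edges, are exactly the vectors $\big([\xi|_{I_j}=\tau]\big)_{j,\tau}$ of the solutions $\xi$.*

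We describe the construction and prove three lemmas about it. From now on, slacks and states refer to the straight core. Nodes have class $k$ unless stated otherwise.

**The frame.** Start with the straight core, and attach to each core node $v$ a path of $s_k(v)$ new nodes. For each $t$, attach two further paths of $\lfloor D_t/2\rfloor$ new nodes, one at $v_{\lfloor D_t/2\rfloor}$ and one at $v_{\lceil D_t/2\rceil}$. The far ends of these two paths have class $t$ and are called the *pins* of level $t$. The resulting tree is the *frame*. It has constant size.

Each $a\in\mathcal S$ can be written as $(s(v)-j)^+$ with $1\le j\le s_k(v)$. Hence the frame has a node $A(a)$, the *anchor* of $a$, with $\sigma_k(A(a))\ge1$ and ${\downarrow}\sigma(A(a))=a$. A node of class $k$ may be attached to $A(a)$, and then has state $a$.

**Lemma 2** *A spanning tree containing the frame is feasible if and only if every node outside the frame satisfies (3).*

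*Proof* The two pins of level $t$ are at distance $D_t/2$ from $p_t$, in different directions. For any node $u$, the farther of them is therefore at distance $d(u,p_t)+D_t/2$. So feasibility forces $s_t(u)\ge0$ for $u\in P_t$. All frame nodes satisfy these inequalities, by construction and (2). The claim follows from Lemma 1. □

**The alphabet.** By Proposition 1, we may identify $\Sigma$ with

$$
\big(\mathcal S^\circ\times\{\mathsf L,\mathsf R\}\big)\ \cup\ \big((\mathcal S\setminus\mathcal S^\circ)\times\{*\}\big).
$$

A symbol consists of a state and a *mark*. The mark will say whether a node gets its parent from the left, from the right, or from the frame.

Put $\omega=(s(r)-(H-1))^+$. Since $H\ge2$, we have $\omega\in\mathcal S$, and also $\omega_k=1$ and ${\downarrow}\omega=0$. For each $a\in\mathcal S^\circ$ fix $\hat a\in\mathcal S$ with ${\downarrow}\hat a=a$ and $\hat a_k\ge1$. For $a=0$ take $\omega$; otherwise any preimage will do.

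**Wires and gadgets.** There are $m$ columns. Column $j$ contains one *gadget* for the variables $I_j$ with relation $R_j$. For every other variable it contains a one-variable gadget with relation $\Sigma$.

Between consecutive columns we put one *wire node* per variable. Its left and right gadgets are the gadgets containing that variable in the two columns.

We specify the edges by listing the *predecessors* of each node. A gadget with relation $R$ contains the following nodes.

- A *selector* $u_\tau$ for each $\tau\in R$, with predecessors $A(\omega)$ and $A(0)$. It is *open* if its *opening edge* $\{A(\omega),u_\tau\}$ is used.
- A *guard*, whose predecessors are all selectors of the gadget.
- Several *switches*. A switch is specified by a state $a$ and a condition on $\tau$. Its predecessors are $A(a)$ and the selectors $u_\tau$ for which the condition fails. It is *active* if its edge to $A(a)$ is used.

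For each wire node $y$, belonging to variable $i$, and each side $X\in\{\mathsf L,\mathsf R\}$, the gadget on side $X$ of $y$ receives the following switches and paths.

- For each $a\in\mathcal S^\circ$, a *feeder* for $a$. This is a switch with state $\hat a$ and condition $\tau_i=(a,X)$.
- For each $a\in\mathcal S$, a *bypass* for $a$. This is a switch with state $a$ and the condition that the state of $\tau_i$ differs from $a$.
- For each $a\in\mathcal S$ and each $t$ with $a_t\ge1$, a *probe* for $a$. This is a path of $a_t$ nodes whose last node has class $t$. Its first node has two predecessors, $y$ and the bypass for $a$. Each later node has the preceding path node as its only predecessor.

The predecessors of $y$ are its feeders on both sides and the anchors $A(a)$ with $a\in\mathcal S\setminus\mathcal S^\circ$.

By (2), a probe with $a_t$ nodes and last node of class $t$ can hang below a node $u$ exactly when $\sigma_t(u)\ge a_t$. Thus all probes for $a$ can hang below $u$ exactly when $\sigma(u)\ge a$.

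**Four affine functions.** Order the frame nodes so that every prefix is connected. Follow them by the selectors, the guards and switches, the wire nodes, and finally the probes, each in path order. Outside the frame, the earlier neighbors of a node are exactly its predecessors.

Let $V_j$ be the set of the first $j$ nodes, and let $|a|$ be the sum of the coordinates of $a$. On incidence vectors $x$ of spanning trees, define

$$
\begin{aligned}
f_0&=\sum_{j=1}^n\big(j-1-x(E[V_j])\big),\\
f_1&=\#\text{open selectors}-\#\text{gadgets},\\
f_2&=\#\text{active switches}-\sum_{u_\tau\text{ open}}\#\{\text{switches of its gadget whose condition holds for }\tau\}.
\end{aligned}
$$

The function $f_3$ is the sum of the following charges over the edges used, minus the number of wire nodes.

- The edge from a feeder for $a$ to its wire node is charged $2|a|$.
- An edge from $A(a)$ to a wire node is charged $2|a|+1$.
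- Suppose a gadget lies on side $X$ of a wire node for variable $i$. Then the opening edge of each of its selectors $u_\tau$ is charged $[M=X]-|a|$, where $\tau_i=(a,M)$. Charges from different wire nodes are added.

All four functions are affine in $x$, with polynomially bounded integer coefficients. Call a feasible tree *regular* if all four vanish on it.

**Lemma 3** *On a feasible tree, the first nonzero value among $f_0,f_1,f_2,f_3$, if there is one, is positive. In a regular tree every gadget has exactly one open selector, and the tuples of these selectors are restrictions of one solution $\xi$.*

*Proof* A forest has at most $j-1$ edges inside $V_j$, so $f_0\ge0$. Suppose that $f_0=0$. Then every node but the first has exactly one tree edge to an earlier node. Hence the tree contains the frame, and the parent of every other node is one of its predecessors. Lemma 2 applies. In particular, a node with state $0$ has no children.

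A selector has state $\omega$ if it is open, and state $0$ otherwise. Each guard therefore needs an open selector, so $f_1\ge0$. Suppose that $f_1=0$. Then each gadget has a unique open selector $u_\tau$.

A switch whose condition holds for $\tau$ is not adjacent to $u_\tau$, so it must be active. Thus $f_2\ge0$. Suppose that $f_2=0$. Then exactly these switches are active. Every other switch is a child of $u_\tau$ and has state $0$.

Consider a wire node $y$. Let $(a^{\mathsf L},M^{\mathsf L})$ and $(a^{\mathsf R},M^{\mathsf R})$ be the symbols selected for its variable by its two gadgets. The parent of $y$ is an anchor or an active feeder. Hence the contribution of $y$ to $f_3$ is

$$
\Big(2|\sigma(y)|-|a^{\mathsf L}|-|a^{\mathsf R}|\Big)
+\Big([M^{\mathsf L}=\mathsf L]+[M^{\mathsf R}=\mathsf R]+[\pi(y)\text{ is an anchor}]-1\Big). \tag{5}
$$

On side $X$, the bypass for $a^X$ is inactive. So the probes for $a^X$ hang below $y$, and $\sigma(y)\ge a^X$. The first term of (5) is therefore nonnegative, and it vanishes only if $a^{\mathsf L}=a^{\mathsf R}=\sigma(y)$. The second term is nonnegative because a feeder on side $X$ is active only if $M^X=X$. Thus $f_3\ge0$.

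Suppose that $f_3=0$, so both terms vanish for every $y$. If $\sigma(y)\notin\mathcal S^\circ$, both marks are $*$. Otherwise both marks belong to $\{\mathsf L,\mathsf R\}$, and $\pi(y)$ is not an anchor. Then exactly one of $M^{\mathsf L}=\mathsf L$ and $M^{\mathsf R}=\mathsf R$ holds, which means that the marks agree. Every variable thus receives the same symbol in all columns, and these symbols form a solution. □

**Lemma 4** *Every solution $\xi$ arises in this way from a regular tree.*

*Proof* Take the frame. In each gadget, open the selector given by $\xi$ and attach the other selectors to $A(0)$. Attach the switches whose conditions hold to their anchors. Attach the guard and the remaining switches to the open selector.

Let $y$ be a wire node whose variable has value $(a,M)$. Attach $y$ to $A(a)$ if $M=*$. Otherwise attach it to its feeder for $a$ on side $M$, which is active. In both cases $\sigma(y)=a$. Hang its probes for $a$ below $y$, and hang its other probes below their bypasses, which are active.

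Condition (3) holds everywhere, so the tree is feasible by Lemma 2. By construction $f_0=f_1=f_2=0$, and (5) vanishes for every $y$. □

*Proof of Proposition 2* Choose a polynomially bounded integer $B$ with $|f_i|\le B-1$ on all spanning trees, and put

$$f=B^3f_0+B^2f_1+Bf_2+f_3.$$

By Lemma 3, $f\ge0$ on feasible trees, with equality exactly on regular trees. Use the coefficients of $f$ as costs, after adding a common constant that makes them nonnegative. All spanning trees have $n-1$ edges, so the cost of a tree is $f+c^*$ for an integer $c^*$. This proves (a). Lemmas 3 and 4 give (b), where the $e_{j,\tau}$ are the opening edges of the gadget for constraint $j$.

Each column, with its wire nodes, has $O(h+\beta^\rho)$ nodes. For the path decomposition, keep the frame in every bag, together with at most one current wire node per variable. Process the columns from left to right, one gadget at a time.

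To process a gadget, add the wire nodes on its right and all its nodes other than selectors. These are $O(\rho)$ nodes. Add and remove its selectors one at a time. Then remove the rest of the gadget and the wire nodes on its left. Since selectors are pairwise nonadjacent, this covers every edge. The width is $h+O(\rho)$. □

### 4.2 Lower Bound for Formulations

We now need a constraint system whose constraints involve a small fraction of the variables, but whose polytope requires almost as many inequalities as there are assignments.

Fix $q\ge2$, put $K=q^2$, and let $\Omega=\{1,\dots,N\}^K$. For $\xi\in\Omega$, let $\chi(\xi)$ be the vector of indicators $[\xi|_I=\tau]$, over all sets $I$ of $2q$ coordinates and all patterns $\tau$ on $I$. Let $Q_{q,N}$ be the convex hull of these vectors.

**Lemma 5** *For fixed $q$ and all sufficiently large $N$, every extended formulation of $Q_{q,N}$ has at least $N^{K-q}$ inequalities.*

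*Proof* Suppose there is one with $\nu<N^{K-q}$ inequalities. For each $\xi$, fix a point of the formulation that maps to $\chi(\xi)$. Let $g_1(\xi),\dots,g_\nu(\xi)$ be the slacks of the inequalities at that point, and put $g_0=1$. Let $U_j\subseteq\Omega$ be the support of $g_j$. By Farkas' lemma, an affine function that is nonnegative on $Q_{q,N}$ is, as a function of $\xi$, a nonnegative combination of $g_0,\dots,g_\nu$.

Choose independent uniformly random functions $\varphi_1,\dots,\varphi_K:\{1,\dots,N\}\to\{0,1\}$, and put

$$
\Phi(\xi)=\sum_{i=1}^K\varphi_i(\xi_i),\qquad
\Psi(\xi)=\prod_{l=1}^{q}\big(\Phi(\xi)-lq\big)^2 .
$$

Each term in the expansion of $\Psi$ depends on at most $2q$ coordinates. Hence $\Psi$ is a nonnegative affine function of $\chi(\xi)$. For every choice of the $\varphi_i$, therefore,

$$\text{the support of }\Psi\text{ is a union of sets }U_j. \tag{6}$$

Call a set $U\subseteq\Omega$ *large* if $|U|\ge N^q$. Put $\theta=N^{1/(2K)}$. We claim that every fixed large $U$ satisfies

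$$\Pr(\Psi\text{ has no zero in }U)\le\exp(-2^{-K}\theta/K). \tag{7}$$

Choose a largest set $J$ of coordinates for which some pattern $\tau$ gives a set $U'=\{\xi\in U:\xi|_J=\tau\}$ of size at least $|U|\theta^{-|J|}$. The empty set qualifies, so $J$ exists. Since

$$N^{K-|J|}\ge|U'|\ge N^{q-1/2},$$

at least $q$ coordinates lie outside $J$. By maximality, a given value in a given coordinate outside $J$ occurs in fewer than $|U'|/\theta$ members of $U'$. A greedy choice thus finds at least $\theta/K$ members of $U'$ that pairwise differ in every coordinate outside $J$.

Condition on the bits $\varphi_i(\tau_i)$ for $i\in J$. Their sum lies between $0$ and $K-q$. Adding a suitable integer between $1$ and $q$ turns it into one of $q,2q,\dots,q^2$. For each chosen member, the remaining bits have exactly this sum with probability at least $2^{-K}$, and then $\Psi$ vanishes at that member. These events involve disjoint sets of random bits, so they are independent. This proves (7).

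The sets $U_j$ that are not large cover fewer than $(\nu+1)N^q\le N^K$ points. Fix a point $\xi^*$ outside all of them. With probability $2^{-K}$ we have $\Phi(\xi^*)=0$, and hence $\Psi(\xi^*)>0$. By (7), the probability that some large $U_j$ contains no zero of $\Psi$ is at most $N^K\exp(-2^{-K}\theta/K)$. This is less than $2^{-K}$ for large $N$.

So there is a choice of the $\varphi_i$ for which $\Psi(\xi^*)>0$, while every $U_j$ containing $\xi^*$ also contains a zero of $\Psi$. This contradicts (6). □

*Proof of Theorem 1(ii)* Take $h=q^2\ell$ variables over $\Sigma$, divided into $q^2$ groups of size $\ell$. Each group has $N=\beta^\ell$ possible values. For every set of $2q$ groups, introduce a constraint on their variables that allows all tuples. Thus $\rho=2q\ell$, and $m$ depends only on $q$.

Apply Proposition 2. By (a), the feasible trees of cost $c^*$ span a face of the convex hull of all feasible trees. By (b), this face projects onto $Q_{q,N}$. Passing to a face or a projection adds no inequalities. For large $\ell$, Lemma 5 therefore shows that every exact formulation has size at least $\beta^{(q^2-q)\ell}$.

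The pathwidth is at most $w=(q^2+\gamma q)\ell$, where the positive integer $\gamma$ depends only on the diameter bounds. For large $\ell$ we also have $n\le\beta^{3q\ell}$. Choose $q$ so that $q\ge3/\varepsilon$ and $q^2-q\ge(1-\varepsilon)(q^2+\gamma q)$, and let $\ell$ tend to infinity. □

### 4.3 Lower Bound for Algorithms

We use the following theorem of Lampis [10]. Under SETH, for every alphabet size $b\ge2$ and every $\varepsilon>0$ there is a $\rho$ for which the existence of a solution to a constraint system, with $h$ variables and at most $\rho$ variables per constraint, cannot be decided in time $(b-\varepsilon)^h$ times a polynomial in the input size.

*Proof of Theorem 1(iii)* Take $b=\beta$ and the corresponding constant $\rho$. Proposition 2 produces, in polynomial time, an instance with a path decomposition of width $h+O(1)$. It has a feasible tree of cost $c^*$ exactly when the system has a solution, and it has no cheaper one. An algorithm running in time $(\beta-\varepsilon)^wn^{O(1)}$ would therefore contradict Lampis' theorem. □

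### 4.4 Dependence on the Number of Levels

**Corollary 1** *For the DMSTP with a fixed bound $D\ge4$, Theorem 1 holds with $\beta=2\lfloor D/2\rfloor-1$.*

*Proof* This is the value of (1) for the bounds $(2,D)$. Taking $P_1=\emptyset$ gives the upper bounds. In the construction for $(2,D)$, all states in $\mathcal S$ have first coordinate zero, so the only nodes of class 1 are the two pins. They are at distance 2 in every spanning tree with $f_0=0$. Hence Lemmas 3 and 4 remain valid when the first bound is dropped. □

**Corollary 2** *For fixed $k\ge2$, the largest value of $\beta$ over all bounds with $D_k=D$ is*

$$\frac{k-1}{k+1}\cdot\frac{D^2}{4}+O(D).$$

*Proof* Put $x_t=D_t/2$ and $\Delta_t=x_{t+1}-x_t$. Comparing the sum in (1) with an integral gives

$$\beta=\sum_{t<k}\Big(x_t^2-\big((x_t-\Delta_t)^+\big)^2\Big)+O(D).$$

If $\Delta_t>x_t$, scaling $x_1,\dots,x_t$ up until $\Delta_t=x_t$ does not decrease this sum, and it changes no other ratio of consecutive values. So we may assume that $\Delta_t\le x_t$ for all $t$. The sum then equals $x_k^2-x_1^2-2\sum_t\Delta_t^2$.

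Since $x_k=x_1+\sum_t\Delta_t$, the Cauchy–Schwarz inequality gives $x_1^2+2\sum_t\Delta_t^2\ge2x_k^2/(k+1)$. Equality holds for $x_t=(t+1)x_k/(k+1)$. Rounding the corresponding bounds to integers changes the value by $O(D)$. □

## 5 Conclusions

Some positions of the three-dimensional layered graph of [8] are interchangeable, and Proposition 1 merges them. In the worst case over graphs of pathwidth $w$, no exact linear formulation can improve the resulting base, and under SETH no algorithm can either. One level gives a base linear in $D$. Two levels can give about $D^2/12$, at $D'\approx2D/3$, and the leading constant tends to $1/4$ as the number of levels grows.

These are worst-case results for exact methods. They do not conflict with the good performance reported in [8] on complete benchmark graphs, and they give no bound on approximate formulations. One question remains for treewidth: our algorithm attains the base $\beta$ there for polynomially bounded integer costs, but it relies on fast subset convolution. We do not know whether linear formulations can match it.

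## References

1. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47, 2019.
2. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *STOC*, 2007.
3. N. Bojikian, A. Firbas, R. Ganian, H.P. Hoang, and K. Szilágyi. Fine-grained complexity of computing degree-constrained spanning trees. arXiv:2503.15226, 2025.
4. G. Borradaile and H. Le. Optimal dynamic program for r-domination problems over tree decompositions. In *IPEC*, 2016.
5. P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.
6. Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. *Mathematical Programming*, 191, 2022.
7. S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.
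8. L. Gouveia, M. Leitner, and I. Ljubić. The two-level diameter constrained spanning tree problem. *Mathematical Programming*, 150:49–78, 2015. Also Technical Report TR-186-1-12-02, TU Wien, 2012.
9. L. Gouveia, L. Simonetti, and E. Uchoa. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, 128:123–148, 2011.
10. M. Lampis. Finer tight bounds for coloring on clique-width. *SIAM Journal on Discrete Mathematics*, 34, 2020.
11. D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14, 2018.
12. R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.
13. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
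14. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
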